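\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sparse approximate inverse smoothers with a coefficient-independent\\
two-grid bound for Laplacian linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct sparse approximate inverse (SPAI) smoothers for every symmetric positive definite, diagonally dominant M-matrix of order $n$. This class contains the 5-point and 7-point diffusion matrices with arbitrary positive coefficients. Given $N$, each row of the smoother solves a small obstacle problem and has at most $N$ nonzeros. We prove that the smoother contracts the energy norm. We also prove that for every $1\le k<n$ there are $k$ aggregates for which the symmetric smoothed aggregation two-grid cycle, with an exact coarse solve, has convergence factor below $n/((N+1)(k+1))$. For instance, nine nonzeros per row and coarsening by four always give a factor below $0.4$. Among smoothers with $N$ nonzeros per row that do not increase the energy norm, the threshold $(N+1)(k+1)>n$ for uniform convergence is exact, and the bound has the best possible order for coarsening factors of at least $10^4$. The smoother is built locally and in parallel. The aggregates are found in polynomially many operations.
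\end{abstract}

\noindent\textbf{Key words.} multigrid, sparse approximate inverse, smoothing factor, smoothed aggregation, obstacle problem, Laplacian

\smallskip
\noindent\textbf{AMS subject classifications.} 65N55, 65F10, 65F08, 05C50

\section{Introduction}
Diffusion through a heterogeneous medium is modeled by
\begin{equation}\label{pde}
-\sum_{i=1}^d\partial_i\big(a_i(x)\,\partial_i u\big)=f
\end{equation}
with Dirichlet boundary conditions. The positive coefficients $a_i$ may vary by many orders of magnitude between points and between directions. The usual 5-point or 7-point scheme turns \eqref{pde} into a system $Au=f$ of order $n$ with
\begin{equation}\label{lap}
A=A^T\ \text{positive definite},\qquad A_{xy}\le0\quad(x\ne y),\qquad A\one\ge0,
\end{equation}
where $\one$ is the vector of ones. We call any matrix satisfying \eqref{lap} a \emph{Laplacian matrix}. No mesh, dimension or bound on the entries is assumed.

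A sparse approximate inverse (SPAI) smoother is an iteration $u\leftarrow u+M(f-Au)$ with an explicitly stored sparse matrix $M$. It consists of matrix-vector products only, which makes it attractive for parallel multigrid. Such smoothers were developed in \cite{TW,BGMR} from least squares preconditioners \cite{GH}, and they remain in use \cite{Saye,Kras}. For constant coefficients, local Fourier analysis (LFA) can identify the best $M$ on a small stencil \cite{BHK}. He, Liu and Wang \cite{HLW} found the best symmetric 9-point smoother in two dimensions and the best 7-point smoother in three. They proposed the extension to variable coefficients as a problem. There the Fourier symbol is lost, and the best positions for the nonzeros are themselves unknown.

Algebraic multigrid theory does treat variable coefficients, usually by controlling either the convergence factor or the size of the coarse problem. Aggregation with quality control \cite{NN} and spectral coarse spaces \cite{XZ,KSA} guarantee convergence and let the coefficients decide the coarse dimension. Polynomial smoothers \cite{Lottes} can compensate for aggressive coarsening in smoothed aggregation \cite{VMB,VB}, provided that the aggregates have an approximation property. Combinatorial methods \cite{KMT,LPS} handle arbitrary weights with a small fixed coarsening factor per level, and \cite{LPS} obtains complete solvers of linear size in this way. These results leave open how much one sweep with $N$ nonzeros per row can achieve on an arbitrary Laplacian matrix.

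We answer this question in the worst case. For every Laplacian matrix and all $N$ and $k$, we construct a smoother with at most $N$ nonzeros per row and a smoothed aggregation prolongation with $k$ columns whose symmetric two-grid convergence factor satisfies
\begin{equation}\label{main}
\rho<\frac{n}{(N+1)(k+1)} .
\end{equation}
Thus $N$ nonzeros per row support any coarsening factor below $N+1$, whatever the coefficients. We also prove two converses for smoothers that do not increase the energy norm. No uniform bound below one exists when $(N+1)(k+1)\le n$, and \eqref{main} is sharp up to an absolute constant for coarsening factors of at least $10^4$. To our knowledge, no bound of the form \eqref{main} was known, even with an unspecified constant. The result concerns two grids, and we make no claim about the total cost of a multilevel solver.

The obstacle problem that defines our smoother is known in other fields. It describes the divisible sandpile \cite{LP}, Caffarelli's mean value sets for elliptic operators \cite{BH}, and flow diffusion for graph clustering \cite{FWY}, and the bound on its support is familiar there. A version without the sign constraint is used to estimate precision matrices \cite{LL}. Our new observation is that the \emph{energy adjoint} of the resulting averaging operator is again an averaging operator. The second new ingredient is a theorem that produces good aggregates for any smoother. Its proof adapts ideas from restricted invertibility \cite{BSS,MSS,Rav}.

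Section 2 recalls the two-grid framework. Section 3 constructs the smoother and the aggregates and states the lower bounds. Section 4 gives examples, including a comparison with the stencils of \cite{HLW}, and Section 5 concludes. The lower bounds are proved in Appendix A.

\section{A brief review of two-grid analysis}
Let $A$ be a Laplacian matrix indexed by $V=\{1,\dots,n\}$, and let $e_x$ be the unit vectors. The signs $\le$ and $<$ are understood entrywise, and $\preceq$ is the semidefinite order. For $\Omega\subseteq V$, the principal submatrix $A_\Omega$ is again a Laplacian matrix. We write $G_\Omega$ for $A_\Omega^{-1}$ extended by zeros. As for any nonsingular M-matrix, $G_\Omega\ge0$.

The smoother $M$ has error operator $S=I-MA$. For the energy norm $\|y\|_A=(y^TAy)^{1/2}$, the adjoint of $S$ is
\[
S^*=A^{-1}S^TA=I-M^TA .
\]
Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A^{1/2}SA^{-1/2}$. Their squares are the eigenvalues of $S^*S$, and $\sigma_1=\|S\|_A$.

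For a prolongation $P\in\R^{n\times k}$, let $\pi_P$ be the $A$-orthogonal projection onto $\range P$. The symmetric two-grid cycle consists of one sweep with $M$, an exact Galerkin correction, and one sweep with $M^T$. Its error operator is $S^*(I-\pi_P)S$, and its convergence factor is
\[
\rho(M,P)=\|S^*(I-\pi_P)S\|_A=\|(I-\pi_P)S\|_A^2 .
\]
Since $\pi_PS$ has rank at most $k$,
\begin{equation}\label{EY}
\rho(M,P)\ge\sigma_{k+1}^2 .
\end{equation}
Equality holds for a coarse space of singular vectors, which are generally dense; compare \cite{XZ}. The number $\sigma_{k+1}$ is the algebraic counterpart of the smoothing factor. In LFA the singular values are the moduli of the symbol of $S$, and one discards the fraction $2^{-d}$ belonging to low frequencies. Here one discards the $k$ largest.

The graph of $A$ has vertex set $V\cup\{0\}$, where $0$ represents the boundary. Each pair $x<y$ with $A_{xy}<0$ is an edge with vector $|A_{xy}|^{1/2}(e_x-e_y)$. Each $x$ with $(A\one)_x>0$ is joined to $0$ by an edge with vector $(A\one)_x^{1/2}e_x$. If $\Gamma$ has these vectors as columns, then
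\[
A=\Gamma\Gamma^T .
\]
An \emph{aggregation} with $k$ aggregates is a family of $k$ disjoint nonempty connected subsets of $V$. Nodes outside these sets are regarded as attached to the boundary. If the columns of $X\in\R^{n\times k}$ are the indicator vectors of the aggregates, the \emph{smoothed aggregation} prolongation \cite{VMB} is $P=SX$.

\section{New SPAI smoothers for arbitrary coefficients}
\subsection{The smoother}
Row $v$ of $A^{-1}$ minimizes $\frac12m^TAm-m(v)$. We make it sparse by adding a linear penalty. Fix an integer $N\ge1$, set $t=1/(N+1)$, and define
\begin{equation}\label{obs}
m_v=\argmin_{m\in\R^n,\ m\ge0}\Big\{\tfrac12m^TAm-m(v)+t\,\one^Tm\Big\},\qquad v\in V .
\end{equation}
The minimizer is unique by strict convexity. Let $M^{(N)}$ be the matrix with rows $m_v^T$. It involves no relaxation parameter, and in general it is not symmetric.

\begin{theorem}\label{thm:smoother}
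Let $A$ be a Laplacian matrix, $M=M^{(N)}$ and $S=I-MA$. Then:
\begin{enumerate}
\item[(i)] $M$ has at most $N$ nonzeros in each row.
\item[(ii)] Both $S$ and $S^*$ are nonnegative with row sums at most one. Every entry of $S$ is at most $1/(N+1)$.
\item[(iii)] $\|S\|_A<1$ and $\displaystyle\sum_{i=1}^n\sigma_i^2<\frac n{N+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Row $v$ of $S$ is the transpose of $r_v=e_v-Am_v$. Let $\Omega_v$ be the support of $m_v$. The optimality conditions for \eqref{obs} are
\begin{equation}\label{kkt}
m_v\ge0,\qquad r_v\le t\one,\qquad r_v=t\quad\text{on }\Omega_v .
\end{equation}
If $x\notin\Omega_v$, then $(Am_v)(x)\le0$, so $r_v(x)\ge e_v(x)$. Hence $0\le r_v\le t\one$. Also $v\in\Omega_v$, because $t<1$.

The vector $A_{\Omega_v}\one$ is nonnegative and nonzero, and $m_v>0$ on $\Omega_v$. Summing $r_v$ over $\Omega_v$ therefore gives
\begin{equation}\label{count}
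t\,|\Omega_v|=1-(A_{\Omega_v}\one)^Tm_v|_{\Omega_v}<1 .
\end{equation}
Thus $|\Omega_v|\le N$, which is (i).

The main step is to show that $S^*=(I-AM)^T\ge0$. We start from the comparison
\begin{equation}\label{comp}
m_w\ge G_\Omega(e_w-t\one)\qquad\text{for all }w\in V,\ \Omega\subseteq V .
\end{equation}
Outside $\Omega$ the right side vanishes. On $\Omega$, the signs of the off-diagonal entries and \eqref{kkt} give
\[
A_\Omega\,m_w|_\Omega\ge(Am_w)|_\Omega\ge(e_w-t\one)|_\Omega ,
\]
and we multiply by $A_\Omega^{-1}\ge0$. By \eqref{kkt}, equality holds in \eqref{comp} when $\Omega=\Omega_w$.

Now fix $v$ and $x$, and take $\Omega=\Omega_v$. Put $c=t\,(G_\Omega\one)(x)\ge0$ and
\[
y=Me_x-G_\Omega e_x+c\one .
\]
Since $G_\Omega$ is symmetric, $y(w)$ is entry $x$ of $m_w-G_\Omega(e_w-t\one)$. Hence $y\ge0$ and $y(v)=0$, which implies $(Ay)(v)\le0$. As $v\in\Omega$, we have $(AG_\Omega e_x)(v)=e_x(v)$. Therefore
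\[
(AM)_{vx}\le e_x(v)-c\,(A\one)(v)\le e_x(v),
\]
so $S^*\ge0$. The row sums satisfy $S\one=\one-MA\one\le\one$ and $S^*\one=\one-M^TA\one\le\one$. This proves (ii).

The matrix $M$ is nonnegative with positive diagonal. For $z=A^{-1}\one>0$ it follows that $Sz=z-M\one<z$ and $S^*z=z-M^T\one<z$. So the nonnegative matrix $S^*S$ satisfies $S^*Sz<z$, and its spectral radius $\|S\|_A^2$ is less than one. Finally,
\[
\sum_i\sigma_i^2=\tr(S^*S)=\sum_{v,x}S^*_{vx}S_{xv}\le t\,\one^TS^*\one
=t\big(n-(M\one)^TA\one\big)<tn .\qedhere
\]
\end{proof}

Each row can be computed independently by the monotone active set method of Chandrasekaran \cite{Ch}. Start with $\Omega=\{v\}$ and form
\[
m=G_\Omega(e_v-t\one),\qquad r=e_v-Am .
\]
If $r(x)>t$ for some $x$, necessarily a neighbor of $\Omega$, add $x$ to $\Omega$ and repeat. This step adds $(r(x)-t)G_{\Omega\cup\{x\}}e_x\ge0$ to $m$, so $m$ stays positive on $\Omega$ and \eqref{count} applies at every stage. After at most $N$ systems of order at most $N$, the conditions \eqref{kkt} hold.

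\subsection{The coarse space}
Theorem \ref{thm:smoother} gives $\sigma_{k+1}^2<n/((N+1)(k+1))$, which is \eqref{main} for the dense optimal coarse space. The next theorem shows that smoothed aggregation attains the same bound. It applies to every smoother.

\begin{theorem}\label{thm:agg}
Let $A$ be a Laplacian matrix, let $M\in\R^{n\times n}$ be arbitrary, and let $1\le k<n$ and $0\le j\le k$. There is an aggregation $X$ with $k$ aggregates such that
\begin{equation}\label{aggbound}
\rho(M,SX)\le\frac{1}{\big(\sqrt{k+1}-\sqrt j\,\big)^2}\sum_{i>j}\sigma_i^2 .
\end{equation}
In particular, $j=0$ gives $\rho(M,SX)\le\tr(S^*S)/(k+1)$.
\end{theorem}

We need two lemmas. The first is a barrier estimate of the kind used in \cite{BSS,MSS,Rav}.

\begin{lemma}\label{lem:roots}
Let $\chi$ be a polynomial of degree $n$ with real roots $\zeta_1,\dots,\zeta_n>\xi_0$, and let $\varphi=\sum_l(\zeta_l-\xi_0)^{-1}$. For $0\le i<n$, every root of $\chi^{(i)}$ is at least $\xi_0+(i+1)/\varphi$.
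\end{lemma}

\begin{proof}
Fix $0<\delta<1/\varphi$ and put $\xi_i=\xi_0+i\delta$. Let $\Phi_i=-\chi^{(i+1)}/\chi^{(i)}$, so that $\Phi_i(\xi)$ is the sum of $(\zeta-\xi)^{-1}$ over the roots $\zeta$ of $\chi^{(i)}$. We claim that $\xi_i$ lies below these roots and that $\Phi_i(\xi_i)<1/\delta$. The claim implies that the roots exceed $\xi_{i+1}$, and the lemma follows as $\delta\to1/\varphi$.

The claim holds for $i=0$. Assume it for some $i<n-1$. Then $\xi_{i+1}$ lies below the roots of $\chi^{(i)}$, and so below those of $\chi^{(i+1)}$. To the left of the roots of $\chi^{(i)}$, the function $h=1/\Phi_i$ is concave, being a multiple of a harmonic mean of positive affine functions. Hence
\[
\delta<h(\xi_i)\le h(\xi_{i+1})-\delta h'(\xi_{i+1}).
\]
Differentiating $h=-\chi^{(i)}/\chi^{(i+1)}$ gives $\Phi_{i+1}=(1+h')/h$. Thus $\Phi_{i+1}(\xi_{i+1})<1/\delta$.
\end{proof}

For a real symmetric matrix $Z$, let $E_i(Z)$ be the $i$th elementary symmetric function of its eigenvalues. It equals the sum of the principal minors of order $i$. The second lemma rests on a standard property of the G\aa rding cones $\{E_1>0,\dots,E_r>0\}$, whose proof we include.

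\begin{lemma}\label{lem:cone}
If $E_1(Z),\dots,E_r(Z)>0$, then $Z$ has a positive definite principal submatrix of order $r$.
\end{lemma}

\begin{proof}
We use induction on the order $p\ge r$ of $Z$. If $p=r$, then $\det(\xi I+Z)>0$ for all $\xi\ge0$, so $Z$ is positive definite.

Let $p>r$, and let $(\lambda_l,q_l)$ be orthonormal eigenpairs of $Z$. Fix $l$, and let $a_0=1,a_1,\dots$ be the elementary symmetric functions of the eigenvalues other than $\lambda_l$. Then $E_i(Z)=a_i+\lambda_la_{i-1}$. We show that $a_1,\dots,a_{r-1}>0$. Otherwise let $i\le r-1$ be the first index with $a_i\le0$. From $E_i(Z)>0$ we get $\lambda_l>-a_i/a_{i-1}$, and then $E_{i+1}(Z)>0$ gives
\[
a_{i+1}>-\lambda_la_i\ge a_i^2/a_{i-1}.
\]
This contradicts Newton's inequality $a_{i-1}a_{i+1}\le a_i^2$.

Let $Z^{(x)}$ be $Z$ without row and column $x$. By Cramer's rule,
\[
\det(\xi I+Z^{(x)})=\sum_lq_l(x)^2\prod_{l'\ne l}(\xi+\lambda_{l'}),
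\]
so $E_1(Z^{(x)}),\dots,E_{r-1}(Z^{(x)})>0$ for every $x$. Moreover $\sum_xE_r(Z^{(x)})=(p-r)E_r(Z)>0$. Hence some $Z^{(x)}$ satisfies the hypothesis, and the induction applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:agg}]
Let $\eta>0$ and $K=A^{-1/2}S^TASA^{-1/2}+\eta I$. Its eigenvalues are $\kappa_i=\sigma_i^2+\eta$. Put
\[
T=\sum_{i>j}\kappa_i,\qquad a=\frac{\sqrt{j(k+1)}-j}{T},\qquad
\zeta=\frac{\big(\sqrt{k+1}-\sqrt j\,\big)^2}{T}.
\]
Apply Lemma \ref{lem:roots} to $\chi(\xi)=\det(K^{-1}-\xi I)$ with $\xi_0=-a$. We have
\[
\varphi=\sum_i\frac1{\kappa_i^{-1}+a}\le T+\frac ja,\qquad -a+\frac{k+1}{T+j/a}=\zeta ,
\]
where $j/a$ is read as $0$ if $j=0$. So the roots of $\chi^{(i)}$ are at least $\zeta$ for $k\le i<n$. Fix $0<\xi<\zeta$. Then
\[
E_{n-i}(K^{-1}-\xi I)=\frac{(-1)^i}{i!}\chi^{(i)}(\xi)>0,\qquad k\le i<n .
\]

Set $Q=A^{-1/2}\Gamma$, so that $QQ^T=I$. The matrix
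\begin{equation}\label{Z}
Z=Q^T(K^{-1}-\xi I)Q=\Gamma^T\big[(S^TAS+\eta A)^{-1}-\xi A^{-1}\big]\Gamma
\end{equation}
is indexed by edges. Its eigenvalues are those of $K^{-1}-\xi I$ together with zeros, so $E_1(Z),\dots,E_{n-k}(Z)>0$. Lemma \ref{lem:cone} gives a set $F$ of $n-k$ edges whose columns $Q_F$ satisfy
\begin{equation}\label{forest}
Q_F^TK^{-1}Q_F\succ\xi\,Q_F^TQ_F .
\end{equation}
In particular these columns are independent, so $F$ is a forest on $V\cup\{0\}$. It has $k+1$ components. We take as aggregates the $k$ components that do not contain $0$. Then $\range X=\ker\Gamma_F^T$.

Let $u\in\R^n$ and $y=A^{1/2}u$. As $w$ runs over $\range X$, the vector $z=A^{1/2}(u-w)$ runs over all solutions of $Q_F^Tz=Q_F^Ty$. Using \eqref{forest},
\begin{align*}
\|(I-\pi_{SX})Su\|_A^2&=\min_{w\in\range X}\|S(u-w)\|_A^2
\le\min\{z^TKz:\ Q_F^Tz=Q_F^Ty\}\\
&=y^TQ_F(Q_F^TK^{-1}Q_F)^{-1}Q_F^Ty\\
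&\le\xi^{-1}y^TQ_F(Q_F^TQ_F)^{-1}Q_F^Ty\le\xi^{-1}\|u\|_A^2 .
\end{align*}
Thus $\rho(M,SX)\le1/\xi$. There are finitely many aggregations, so letting $\xi\to\zeta$ and then $\eta\to0$ proves \eqref{aggbound}.
\end{proof}

The two theorems combine to give our main result.

\begin{theorem}\label{thm:main}
Let $A$ be a Laplacian matrix of order $n$, let $N\ge1$ and $1\le k<n$, and let $S=I-M^{(N)}A$. There is an aggregation $X$ with $k$ aggregates such that $P=SX$ satisfies
\[
\rho(M^{(N)},P)<\min\Big\{1,\ \frac n{(N+1)(k+1)}\Big\}.
\]
The matrix $P$ is nonnegative. If $A$ has at most $q$ nonzeros per row, then $P$ has at most $Nq$. Both $M^{(N)}$ and $X$ can be computed with a number of arithmetic operations polynomial in $n$.
\end{theorem}

\begin{proof}
We have $\rho\le\|S\|_A^2<1$. The other bound follows from Theorem \ref{thm:smoother}(iii) and Theorem \ref{thm:agg} with $j=0$. Each row of $S$ is nonnegative with at most $Nq$ nonzeros, and each node lies in at most one aggregate. This gives the properties of $P$.

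Since $\tr(S^*S)<n/(N+1)$, we can choose $\eta$ and $\xi$ with
\[
\frac{\tr(S^*S)+n\eta}{k+1}<\frac1\xi<\frac n{(N+1)(k+1)} .
\]
The proof of Lemma \ref{lem:cone} then finds $F$ by deleting edges from \eqref{Z} one at a time while keeping $E_{n-k}$ positive. Each test requires one characteristic polynomial of a matrix of order at most $n^2$.
\end{proof}

Diagonal dominance can be removed by scaling. If $A$ is any symmetric positive definite M-matrix and $\Delta=\diag(A^{-1}\one)$, then $\Delta A\Delta$ is a Laplacian matrix. A pair $(M,P)$ for it gives the pair $(\Delta M\Delta,\Delta P)$ for $A$, with the same sparsity and the same convergence factor.

\subsection{Optimality}
Could a different smoother or a dense coarse space do much better? We call $M$ \emph{$N$-admissible} for $A$ if it has at most $N$ nonzeros per row and $\|I-MA\|_A\le1$. The positions and signs of the nonzeros are unrestricted. By Theorem \ref{thm:smoother}, $M^{(N)}$ is $N$-admissible.

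\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Suppose that $(N+1)(k+1)\le n$ and $\delta>0$. There is a tridiagonal Laplacian matrix of order $n$ such that $\rho(M,P)>1-\delta$ for every $N$-admissible $M$ and every $P\in\R^{n\times k}$.
\item[(ii)] There is an absolute constant $c>0$ with the following property. For all $N\ge1$ and $0<\theta\le10^{-4}$, there are Laplacian matrices of arbitrarily large order $n$ such that
\[
\rho(M,P)\ge c\,\min\Big\{1,\frac1{\theta N}\Big\}
\]
for every $N$-admissible $M$ and every $P$ with at most $\theta n$ columns. The number of nonzeros per row of these matrices is bounded in terms of $N$ and $\theta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. Part (i) shows that \eqref{main} gives a uniform bound below one in every case where such a bound exists. Part (ii) matches Theorem \ref{thm:main} with $k=\lfloor\theta n\rfloor$.

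\section{Examples}
The statements in this section are analytic. We report no numerical experiments.

\subsection{Example 1: constant coefficients}
Let $A$ be the standard finite difference Laplacian with mesh size $h$, and consider rows away from the boundary. In two dimensions, substitution into \eqref{kkt} verifies the stencils
\[
M^{(10)}=\frac{h^2}{22}\begin{bmatrix}&1&\\1&6&1\\&1&\end{bmatrix},\qquad
M^{(14)}=\frac{h^2}{60}\begin{bmatrix}1&4&1\\4&18&4\\1&4&1\end{bmatrix}.
\]
In three dimensions, $M^{(21)}$ is the 7-point stencil with center $8h^2/44$ and neighbors $h^2/44$. These rows use fewer nonzeros than they are allowed.

Up to a scalar, $M^{(10)}$ is the optimal 5-point smoother of \cite{BHK}, and $M^{(21)}$ is the optimal 7-point smoother of \cite{HLW}. The weights of $M^{(14)}$ are in the ratio $45:10:2.5$, close to the optimal ratio $44:10:3$ of \cite{HLW}. By \cite[Lemma A.1]{HLW}, the symbol of $M^{(14)}A$ ranges from $0.8$ to about $1.206$ on the high frequencies. Its LFA smoothing factor is therefore about $0.206$ without damping, against the optimum $0.160$.

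\subsection{Example 2: arbitrary coefficients}
Table \ref{tab} lists the bound of Theorem \ref{thm:main} for the coarse dimensions of standard coarsening in two and three dimensions. It holds for all positive coefficients in \eqref{pde}, including jumps and anisotropy of any size, and for every mesh size.

\begin{table}[ht]
\centering
\caption{Upper bounds for the two-grid convergence factor.}\label{tab}
\smallskip
\begin{tabular}{|l||c|c|c|c|}\hline
&$N=9$&$N=19$&$N=27$&$N=49$\\\hline
$k=\lfloor n/4\rfloor$&$0.400$&$0.200$&$0.143$&$0.080$\\
$k=\lfloor n/8\rfloor$&$0.800$&$0.400$&$0.286$&$0.160$\\\hline
\end{tabular}
\end{table}

\subsection{Example 3: a fixed pattern is not enough}
Take the 5-point Laplacian on a grid whose rows split into horizontal triples of nodes. Add $\Lambda$ to the weights of the two edges inside each triple. Let $M$ be any smoother with $\|S\|_A\le1$ on the fixed $3\times3$ pattern, with weights that may depend on the node and on $\Lambda$.

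Any two triples, equal or not, contain a pair of nodes at horizontal distance at least two. Lemma \ref{lem:limit} below therefore shows that $M\to0$ and $\sigma_{n/3}\to1$ as $\Lambda\to\infty$. No coarse space of dimension less than $n/3$ gives uniform convergence. The same holds for any fixed number of Jacobi or Gauss--Seidel sweeps, for which $M=O(1/\Lambda)$. Nine nonzeros placed by \eqref{obs}, in contrast, give $\rho<0.4$ with $\lfloor n/4\rfloor$ aggregates.

\section{Conclusion}
For every Laplacian matrix, a local obstacle problem gives an energy-contracting SPAI smoother with at most $N$ nonzeros per row. With $k$ suitable aggregates its two-grid convergence factor is below $n/((N+1)(k+1))$. Among $N$-admissible smoothers the threshold in this bound is exact, and its order is optimal for large coarsening factors. Two questions remain. Our selection of aggregates takes polynomial time but is far too expensive for a practical setup phase, so a local rule with a similar guarantee is desirable. Also, $P^TAP$ need not be an M-matrix, so the theorem cannot simply be applied recursively.

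\appendix
\section{A proof of Theorem \ref{thm:lower}}
Both parts use strongly coupled blocks of nodes. Let $A_0$ be a Laplacian matrix, and let $L$ be the sum of $(e_x-e_y)(e_x-e_y)^T$ over the edges of some graph on $V$. We call the components of this graph \emph{blocks} and put $A_\Lambda=A_0+\Lambda L$.

\begin{lemma}\label{lem:limit}
Let $\Lambda\to\infty$ along a sequence, and let $S_\Lambda=I-M_\Lambda A_\Lambda$ satisfy $\|S_\Lambda\|_{A_\Lambda}\le1$. Then $M_\Lambda$ is bounded, and every limit point is constant on each product of two blocks. If $M_\Lambda\to0$ and there are $p$ blocks, then $\sigma_p(S_\Lambda)\to1$.
\end{lemma}

\begin{proof}
Since $\|A_\Lambda^{1/2}M_\Lambda A_\Lambda^{1/2}\|_2\le2$, we have
\[
|w^TM_\Lambda z|\le2\,(w^TA_\Lambda^{-1}w)^{1/2}(z^TA_\Lambda^{-1}z)^{1/2}.
\]
Here $A_\Lambda^{-1}\preceq A_0^{-1}$, so $M_\Lambda$ is bounded. If $z=e_x-e_y$ for an edge of $L$, then $A_\Lambda\succeq\Lambda zz^T$, so $z^TA_\Lambda^{-1}z\le1/\Lambda$. Thus $M_\Lambda z\to0$ and $M_\Lambda^Tz\to0$, which proves the statement about limit points.

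For $u$ in the $p$-dimensional space $\ker L$,
\[
u^TA_\Lambda S_\Lambda u=u^TA_0u-(A_0u)^TM_\Lambda A_0u,\qquad \|u\|_{A_\Lambda}^2=u^TA_0u .
\]
If $M_\Lambda\to0$, then $\|S_\Lambda u\|_{A_\Lambda}\ge(1-o(1))\|u\|_{A_\Lambda}$ uniformly on this space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $A_0=\operatorname{tridiag}(-1,2,-1)$, and let the graph of $L$ consist of $k+1$ consecutive paths, each with at least $N+1$ nodes. For any $N$-admissible $M_\Lambda$, a limit point has at most $N$ nonzeros per row and has rows that are constant on blocks. It is therefore zero, and $\sigma_{k+1}(S_\Lambda)\to1$. Since the choice of $M_\Lambda$ was arbitrary, \eqref{EY} gives the claim for large $\Lambda$.
\end{proof}

For part (ii) we need a Laplacian matrix whose inverse is far from every sum of a sparse matrix and a matrix of low rank. We obtain it by counting. The idea of describing a sparse matrix of low rank by a few of its rows and columns comes from \cite{GRW}. To allow for an approximation error, we use two results of Boutsidis, Drineas and Magdon-Ismail \cite{BDM}: their deterministic Frobenius norm reconstruction theorem and their dual set spectral-Frobenius sparsification lemma, both with oversampling factor four.
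\begin{enumerate}
\item[(F1)] If $C$ is within Frobenius distance $\tau$ of a matrix of rank at most $k$, then $C$ has at most $4k$ columns such that the orthogonal projection $\Pi$ onto their span satisfies $\|C-\Pi C\|_F^2\le5\tau^2$.
\item[(F2)] Let $y_1,\dots,y_p\in\R^l$ satisfy $\sum_iy_iy_i^T=I$, where $4l\le p$, and let $a_1,\dots,a_p\ge0$. There are weights $w_i\ge0$, at most $4l$ of them nonzero, with $\sum_iw_iy_iy_i^T\succeq I/4$ and $\sum_iw_ia_i\le\sum_ia_i$.
\end{enumerate}

\begin{lemma}\label{lem:cur}
Let $C\in\R^{p\times p}$ be within Frobenius distance $\tau>0$ of a matrix of rank at most $k$, where $1\le k\le p/16$. There is a matrix $\widehat C$ with $\|C-\widehat C\|_F^2\le65\tau^2$ that is determined, by a fixed rule, from at most $4k$ columns of $C$ and at most $16k$ rows of $C$, each row given with its index and an integer weight in $[1,2p]$.
\end{lemma}

\begin{proof}
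Let $U$ be an orthonormal basis for the span of the columns in (F1). If this span is zero, take $\widehat C=0$. Otherwise let $R=C-UU^TC$, with rows $R_i$. Apply (F2) to the rows of $U$ with $a_i=\|R_i\|_2^2+5\tau^2/p$. Since $\sum_ia_i\le10\tau^2$, we get $w_i\le2p$ and $\sum_iw_i\|R_i\|_2^2\le10\tau^2$. For $\Delta=\diag(\lceil w_i\rceil^{1/2})$ it follows that
\[
\|(\Delta U)^+\|_2\le2,\qquad(\Delta U)^+\Delta U=I,\qquad\|\Delta R\|_F^2\le15\tau^2 .
\]
The weighted least squares fit $\widehat C=U(\Delta U)^+\Delta C$ depends only on the stated data. We have $C-\widehat C=R-U(\Delta U)^+\Delta R$, and the two terms are orthogonal. Hence $\|C-\widehat C\|_F^2\le5\tau^2+60\tau^2$.
\end{proof}

From now on $\varepsilon=10^{-4}$, and $s_i(\cdot)$ denotes the $i$th largest Euclidean singular value.

\begin{lemma}\label{lem:rigid}
Let $D\ge\varepsilon^{-2}$ be an integer. For arbitrarily large $p$ there is a $D$-regular graph on $p$ vertices, with adjacency matrix $H$, such that $B=I-H/(2D)$ satisfies
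\[
s_{k+1}(B^{-1}-Y)>\frac{\varepsilon}{\sqrt D},\qquad k=\lfloor\varepsilon p\rfloor,
\]
for every $Y$ with $\|Y\|_2\le4$ and at most $\varepsilon D$ nonzeros per row.
\end{lemma}

\begin{proof}
Fix a $D$-regular graph without 4-cycles, on $p_0$ vertices. For example, take the incidence graph of the points $(x,y)$ and the lines $y=\alpha x+\beta$ over a large finite field, with $x$ and $\alpha$ restricted to a set of size $D$. Replace each vertex by $\ell$ copies and each edge by a perfect matching. This gives $(\ell!)^{p_0D/2}$ distinct $D$-regular graphs without 4-cycles on $p=p_0\ell$ labeled vertices. For large $\ell$ their number is at least $p^{pD/4}$.

Suppose that each of these graphs has a matrix $Y$ violating the conclusion. We show that each then has a short description. Put $W=H/(2D)$, so that
\[
B^{-1}=I+W+W^2B^{-1},\qquad\|B^{-1}\|_2\le2 .
\]
The off-diagonal entries of $H^2$ are $0$ or $1$, so $\|H^2\|_F^2\le2pD^2$. Hence
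\[
\|W^2B^{-1}\|_F\le\sqrt p/D\le\varepsilon\sqrt{p/D}.
\]
Round the entries of $Y$ toward zero to multiples of $p^{-2}$, obtaining $Y'$. For large $p$ we have $\|Y-Y'\|_F\le1/p\le\varepsilon\sqrt{p/D}$. At most $\varepsilon p$ columns of $Y'$ have more than $D$ nonzeros. Let $C$ be $I+W-Y'$ with these columns replaced by zero. For large $p$, the matrix $C$ has three properties.
\begin{itemize}
\item It is within Frobenius distance $\tau=3\varepsilon\sqrt{p/D}$ of a matrix of rank at most $k$.
\item Each row and column has at most $3D$ nonzeros, with values in a fixed set of at most $p^3$ numbers.
\item It differs from $W$ in at most $p+2\varepsilon pD\le3\varepsilon pD$ positions.
\end{itemize}
Let $\widehat C$ be given by Lemma \ref{lem:cur}. The number of positions where $|C-\widehat C|\ge1/(4D)$ is at most
\[
16D^2\cdot65\tau^2=9360\,\varepsilon^2pD\le\varepsilon pD .
\]
So the positions where $\widehat C>1/(4D)$ agree with the nonzero positions of $H$, with at most $4\varepsilon pD$ exceptions.

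The graph is therefore determined by at most $20k$ rows and columns of $C$, with indices and weights, and by the list of exceptions. For large $p$ there are at most $p^{15D}$ choices for each row or column, and at most $(p^2+1)^{4\varepsilon pD}\le p^{12\varepsilon pD}$ lists. The number of graphs is thus at most $p^{312\varepsilon pD}<p^{pD/4}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Set
\[
b=\lfloor\varepsilon/\theta\rfloor\ge\frac{\varepsilon}{2\theta},\qquad
D=\big\lceil2\varepsilon^{-2}\max\{1,\theta N\}\big\rceil ,
\]
so that $N/b\le\varepsilon D$. Take $p$, $k$ and $B$ from Lemma \ref{lem:rigid}. Call the vertices of $B$ \emph{roots}, and attach $b-1$ new leaves to each root. Let $L$ correspond to the resulting stars, and let $A_0$ be $L$ plus the extension of $B$ by zeros. Then $A_\Lambda$ is a Laplacian matrix of order $n=bp$ with at most $D+b$ nonzeros per row, and $\lfloor\theta n\rfloor\le k$.

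Let the columns of $J\in\R^{n\times p}$ be the unit vectors of the roots. Eliminating the leaves gives $J^TA_\Lambda^{-1}J=B^{-1}$, so $\|A_\Lambda^{-1/2}J\|_2^2\le2$. For an $N$-admissible $M_\Lambda$, put $Y_\Lambda=J^TM_\Lambda J$. Then
\[
B^{-1}-Y_\Lambda=(A_\Lambda^{-1/2}J)^T\big(A_\Lambda^{1/2}S_\Lambda A_\Lambda^{-1/2}\big)(A_\Lambda^{-1/2}J).
\]
Hence $\|Y_\Lambda\|_2\le4$ and $s_{k+1}(B^{-1}-Y_\Lambda)\le2\sigma_{k+1}(S_\Lambda)$.

Suppose that $N$-admissible smoothers with $\sigma_{k+1}(S_\Lambda)\le\varepsilon/(2\sqrt D)$ exist for a sequence $\Lambda\to\infty$. By Lemma \ref{lem:limit}, a subsequence of $M_\Lambda$ converges to a matrix whose rows are constant on the stars. These rows have at most $N$ nonzeros. The corresponding limit $Y$ of $Y_\Lambda$ therefore has at most $N/b\le\varepsilon D$ nonzeros per row. It also satisfies $\|Y\|_2\le4$ and $s_{k+1}(B^{-1}-Y)\le\varepsilon/\sqrt D$, contrary to Lemma \ref{lem:rigid}.

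For large $\Lambda$, \eqref{EY} now gives
\[
\rho(M,P)\ge\frac{\varepsilon^2}{4D}\ge\frac{\varepsilon^4}{12}\min\Big\{1,\frac1{\theta N}\Big\}
\]
for every $N$-admissible $M$ and every $P$ with at most $\theta n$ columns.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012), pp.~1704--1721.
\bibitem{BH} I.~Blank and Z.~Hao, \emph{The mean value theorem and basic properties of the obstacle problem for divergence form elliptic operators}, Comm. Anal. Geom., 23 (2015), pp.~129--158.
\bibitem{BHK} M.~Bolten, T.~K. Huckle, and C.~D. Kravvaritis, \emph{Sparse matrix approximations for multigrid methods}, Linear Algebra Appl., 502 (2016), pp.~58--76.
\bibitem{BDM} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail, \emph{Near-optimal column-based matrix reconstruction}, SIAM J. Comput., 43 (2014), pp.~687--717.
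\bibitem{BGMR} O.~Br\"oker, M.~J. Grote, C.~Mayer, and A.~Reusken, \emph{Robust parallel smoothing for multigrid via sparse approximate inverses}, SIAM J. Sci. Comput., 23 (2001), pp.~1396--1417.
\bibitem{Ch} R.~Chandrasekaran, \emph{A special case of the complementary pivot problem}, Opsearch, 7 (1970), pp.~263--268.
\bibitem{FWY} K.~Fountoulakis, D.~Wang, and S.~Yang, \emph{$p$-norm flow diffusion for local graph clustering}, in Proc. 37th International Conference on Machine Learning, 2020.
\bibitem{GRW} A.~Golovnev, O.~Regev, and O.~Weinstein, \emph{The minrank of random graphs}, IEEE Trans. Inform. Theory, 64 (2018), pp.~6990--6995.
\bibitem{GH} M.~J. Grote and T.~Huckle, \emph{Parallel preconditioning with sparse approximate inverses}, SIAM J. Sci. Comput., 18 (1997), pp.~838--853.
\bibitem{HLW} Y.~He, J.~Liu, and X.-S. Wang, \emph{Optimized sparse approximate inverse smoothers for solving Laplacian linear systems}, arXiv:2206.05543, 2022.
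\bibitem{KMT} I.~Koutis, G.~L. Miller, and D.~Tolliver, \emph{Combinatorial preconditioners and multilevel solvers for problems in computer vision and image processing}, Comput. Vis. Image Underst., 115 (2011), pp.~1638--1646.
\bibitem{Kras} R.~Krasnopolsky et al., \emph{Iterative Poisson solvers for self-gravity with the GPU code Astaroth}, arXiv:2605.03563, 2026.
\bibitem{KSA} O.~A. Krzysik, B.~S. Southworth, and H.~Al~Daas, \emph{Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids}, arXiv:2606.18404, 2026.
\bibitem{LPS} Y.~T. Lee, R.~Peng, and D.~A. Spielman, \emph{Sparsified Cholesky solvers for SDD linear systems}, arXiv:1506.08204, 2015.
\bibitem{LP} L.~Levine and Y.~Peres, \emph{Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile}, Potential Anal., 30 (2009), pp.~1--27.
\bibitem{LL} W.~Liu and X.~Luo, \emph{Fast and adaptive sparse precision matrix estimation in high dimensions}, J. Multivariate Anal., 135 (2015), pp.~153--162.
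\bibitem{Lottes} J.~Lottes, \emph{Optimal polynomial smoothers for multigrid V-cycles}, arXiv:2202.08830, 2022.
\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, \emph{Interlacing families III: Sharper restricted invertibility estimates}, Israel J. Math., 247 (2022), pp.~519--546.
\bibitem{NN} A.~Napov and Y.~Notay, \emph{An algebraic multigrid method with guaranteed convergence rate}, SIAM J. Sci. Comput., 34 (2012), pp.~A1079--A1109.
\bibitem{Rav} M.~Ravichandran, \emph{Principal submatrices, restricted invertibility, and a quantitative Gauss--Lucas theorem}, Int. Math. Res. Not., (2020), pp.~4809--4832.
\bibitem{Saye} R.~I. Saye, \emph{A comparative study of efficient multigrid solvers for high-order local discontinuous Galerkin methods: Poisson, elliptic interface, and multiphase Stokes problems}, arXiv:2412.12506, 2024.
\bibitem{TW} W.-P. Tang and W.~L. Wan, \emph{Sparse approximate inverse smoother for multigrid}, SIAM J. Matrix Anal. Appl., 21 (2000), pp.~1236--1252.
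\bibitem{VB} P.~Van\v ek and M.~Brezina, \emph{Nearly optimal convergence result for multigrid with aggressive coarsening and polynomial smoothing}, Appl. Math., 58 (2013), pp.~369--388.
\bibitem{VMB} P.~Van\v ek, J.~Mandel, and M.~Brezina, \emph{Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems}, Computing, 56 (1996), pp.~179--196.
\bibitem{XZ} J.~Xu and L.~Zikatanov, \emph{Algebraic multigrid methods}, Acta Numer., 26 (2017), pp.~591--721.
\end{thebibliography}
\end{document}
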